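\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pers}{\operatorname{Pers}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{conjecture}{Conjecture}

\begin{document}

\title{Doubly Logarithmic Inverse Stability of\\ Gaussian Persistence Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In topological data analysis, a persistence diagram is usually converted into a function before it is passed to a learning algorithm. The Gaussian persistence curve is a smooth function of one variable obtained by integrating the persistence surface. We determine how much is lost in this reduction for diagrams of bounded total persistence, with no bound on the number or location of their points. For every power weight above the critical exponent, curves at distance $\eps$ come from diagrams whose bottleneck distance is at most a negative power of $\log\log(1/\eps)$. This is optimal apart from the value of the power, whereas surfaces require only one logarithm. At the critical exponent the curves have no inverse modulus of continuity, and sufficiently flat weights restore the single logarithm.
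\end{abstract}

\section{Introduction}

Persistent homology describes a data set by recording the scales at which its topological features are born and die. The resulting persistence diagram is a multi-set of points in the plane, and for statistical purposes it is usually replaced by a function.

The persistence surface \cite{adams} places a weighted Gaussian at each point of the diagram. The Gaussian persistence curve (GPC) of Chung, Hull and Lawson \cite{CHL} integrates this surface over a moving quadrant, following the framework of \cite{CL}, and has been used to classify images \cite{CHL,firn}. Chung, Hull, Lawson and Pritchard \cite{CHLP} proved stability estimates for GPC's and showed that the unweighted curve of a finite diagram detects its smallest birth and largest death. They conjectured that, for any fixed positive weight, the curve determines the whole diagram. Behind this conjecture is the question of whether a function of one variable can stand in for the surface. Since a curve is only known to finite precision, the answer depends on how far apart two diagrams can be when their curves are close.

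In this paper we answer this question for all diagrams, finite or infinite, with $\sum r^p\le M$, where $r$ is half the lifespan of a point. Diagrams of Lipschitz images satisfy a bound of this kind \cite{CEHM}, and the standard stable weights for them are the powers $r^q$ with $q>p$ \cite{DP}. Let $\omega(\eps)$ be the supremum of the bottleneck distances between such diagrams whose curves are within $\eps$ in $L^1$. Our main result (Theorems \ref{t:upper} and \ref{t:lower}) is that for every $q>p$,
\[
\omega(\eps)=\Big(\log\log\frac1\eps\Big)^{-\Theta(1)},
\]
meaning that $\omega(\eps)$ lies between two negative powers of $\log\log(1/\eps)$ for small $\eps$. The two powers we obtain are different. For persistence surfaces the corresponding rate is $(\log\frac1\eps)^{-\Theta(1)}$ (Theorem \ref{t:surface}). Thus, to tell apart all pairs of diagrams at distance $\delta$, one needs $\delta^{-\Theta(1)}$ digits of the surface but $\exp(\delta^{-\Theta(1)})$ digits of the curve. The loss already occurs for grey-scale images (Corollary \ref{c:images}).

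The rate depends on the weight. For $q\le p$ the function $\omega$ does not tend to zero (Theorem \ref{t:critical}). This includes the lifespan weight on diagrams of bounded total lifespan, which is studied in \cite{CHLP}. On the other hand, the weights $\exp(-r^{-a})$ with $a>2p$ remove the second logarithm (Theorem \ref{t:flat}). Our method also proves the conjectures of \cite{CHLP}, even for infinite diagrams (Theorem \ref{t:inj}).

Inverse estimates are known for several other summaries. For a bounded number of points there are the sliced Wasserstein kernel \cite{CCO} and the embeddings of \cite{BGP,MV}. Persistence spheres \cite{Peg}, which are functions of two variables, satisfy a H\"older-type inverse bound for measures on a compact set. Obstructions for embeddings into Hilbert space are given in \cite{CB,FA}. We do not know of a published inverse estimate for GPC's. Deconvolution alone cannot give one, because GPC's are not injective on measures (Example \ref{ex:kernel}), so the proof has to use the discreteness of a diagram at all scales. Our lower bound begins with a counting argument in the spirit of Mandache's proof of exponential instability \cite{Man}. Counting gives one logarithm. The second comes from cancelling the remaining error with exponentially many points close to the diagonal.

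The paper is organized as follows. Section \ref{s:gpc} fixes notation and derives three formulas for GPC's. Section \ref{s:stab} proves the inverse estimates, and Section \ref{s:instab} constructs diagrams with very close curves. Section \ref{s:inj} treats injectivity.

\section{Gaussian Persistence Curves}\label{s:gpc}

A persistence diagram is a finite or countable multi-set of points $(b,d)\in\R^2$ with $b<d$. We mostly use the coordinates $z=(m,r)$, where
\[
m=\frac{b+d}{2},\qquad r=\frac{d-b}{2}.
\]
We call $b,d$ the endpoints of $z$, $m$ its midpoint and $r$ its radius. In a partial matching of two diagrams, a matched pair costs its $\ell^\infty$ distance in the $(b,d)$ plane and an unmatched point costs its radius. The \textbf{bottleneck distance} $W_\infty$ is the infimum over partial matchings of the supremum of these costs.

Fix $p,M>0$, and let $\cD$ be the set of diagrams $D$ with
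\[
\Pers_p(D):=\sum_{z\in D}r^p\le M.
\]
Such a diagram has radii at most $M^{1/p}$, and at most $M\eta^{-p}$ of its points have radius at least $\eta$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and fix $\sigma>0$.

\begin{definition}[\cite{adams,CHL}]
Let $\kappa$ be a weight with $\sum_{z\in D}|\kappa(z)|<\infty$. The \textbf{persistence surface} and the \textbf{Gaussian persistence curve} of $D$ are
\begin{align*}
\rho_{D,\kappa}(x,y)&=\sum_{z\in D}\frac{\kappa(z)}{\sigma^2}\,\phi\Big(\frac{x-b}{\sigma}\Big)\phi\Big(\frac{y-d}{\sigma}\Big),\\
G_{D,\kappa}(t)&=\int_{x<t<y}\rho_{D,\kappa}\dd x\dd y=\sum_{z\in D}\kappa(z)\,\Phi\Big(\frac{t-b}{\sigma}\Big)\Phi\Big(\frac{d-t}{\sigma}\Big).
\end{align*}
\end{definition}

\begin{definition}
The \textbf{inverse modulus} of the curve is
\[
\omega_\kappa(\eps)=\sup\{W_\infty(C,D)\;:\;C,D\in\cD,\ \|G_{C,\kappa}-G_{D,\kappa}\|_1\le\eps\},
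\]
where only diagrams on which $\kappa$ is summable are allowed. We define $\omega^{\rm surf}_\kappa$ in the same way, with $\rho$ in place of $G$.
\end{definition}

Our results also hold for the Wasserstein distances $W_s$ with $s\ge1$ and $s>p$. Indeed, given a matching of bottleneck cost $\delta$, unmatch the pairs whose radii are both less than $\delta$. This leaves $O(\delta^{-p})$ pairs and shows that $W_\infty\le W_s=O(W_\infty^{1-p/s})$ on $\cD$.

\begin{ex}
A \emph{power weight} is $\kappa=r^q$ with $q>0$. A \emph{flat weight} is $\kappa=\exp(-(r_*/r)^a)$ with $a,r_*>0$. Power weights with $q\ge p$ and all flat weights are summable on every diagram in $\cD$.
\end{ex}

Rescaling the plane changes $M$ and $r_*$, and multiplies distances, norms and power weights by constants. We may therefore assume from now on that $\sigma=\sqrt2$. Constants in $\lesssim$ and $O(\cdot)$, rates in $o(\cdot)$, and the meaning of ``large'' and ``small'' depend on fixed parameters such as $p$, $M$ and the weight, but never on the diagrams. We use the Fourier transform $\hat f(\xi)=\int e^{-\mathrm i\xi\cdot x}f(x)\dd x$.

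For $z$ with $r\ge0$, and for a finite signed measure $\mu$ on the set of such points, let
\[
G_z(t)=\Phi\Big(\frac{t-b}{\sqrt2}\Big)\Phi\Big(\frac{d-t}{\sqrt2}\Big),\qquad G_\mu=\int G_z\dd\mu(z).
\]
We write $\|\mu\|$ for the total variation norm. The \textbf{difference measure} of $C$ and $D$ is $\mu=\sum_{z\in C}\kappa(z)\delta_z-\sum_{z\in D}\kappa(z)\delta_z$, so that $G_\mu=G_{C,\kappa}-G_{D,\kappa}$.

Our first formula expresses a GPC through the tent functions $r-|u-m|$ that underlie persistence landscapes \cite{Bub}.

\begin{lemma}\label{l:conv}
$G_\mu=\phi*H_\mu$, where $H_\mu(u)=\int\Phi(r-|u-m|)\dd\mu(m,r)$.
\end{lemma}

\begin{proof}
Let $U,V$ be independent standard normal variables. Then $U-V$ and $U+V$ are independent with variance $2$, so
\begin{align*}
G_z(t)&=\mathbb P(b+U-V<t<d+U+V)\\
&=\mathbb P(|t-U-m|<r+V)=\mathbb E\,\Phi(r-|t-U-m|).
\end{align*}
Now integrate with respect to $\mu$.
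\end{proof}

In particular, $z\mapsto G_z\in L^1(\R)$ is bounded and Lipschitz on sets of bounded radius, as was shown in \cite[Proposition 2.8 and Lemma 3.2]{CHLP}.

Let $\Phi_0=\Phi-\frac12$. For a triple $F=(F_0,F_1,F_2)$ of continuous functions of one variable, define
\[
\cA F(m,r)=\frac{F_0(b)+F_0(d)}2+\frac12\int_b^dF_1(u)\dd u+\int_b^dF_2(u)\,\Phi_0(r-|u-m|)\dd u .
\]
Let $\cP_n$ be the space of real polynomials of degree at most $n$. The next lemma will be our source of small curves.

\begin{lemma}\label{l:small}
Suppose that $\mu$ is supported on points with endpoints in $[-2,2]$, and that $\int\cA F\dd\mu=0$ for all $F\in\cP_n^3$. Then $\|G_\mu\|_1\lesssim2^{-n}\|\mu\|$.
\end{lemma}

\begin{proof}
By checking the cases $u<b$, $b\le u\le d$ and $u>d$, we obtain
\begin{equation}\label{e:three}
\begin{split}
\Phi(r-|u-m|)={}&\frac{\Phi(-|u-b|)+\Phi(-|u-d|)}2+\frac{\Phi(u-b)-\Phi(u-d)}2\\
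&+\mathbf 1_{[b,d]}(u)\,\Phi_0(r-|u-m|).
\end{split}
\end{equation}
Convolving with $\phi$ and using Lemma \ref{l:conv} gives $G_z(t)=\cA F^t(z)$, where $F^t_j(x)=f_j(t-x)$ and
\[
f_0(t)=\Phi(t/\sqrt2)\,\Phi(-t/\sqrt2),\qquad f_1=\phi*\phi,\qquad f_2=\phi .
\]
Each $f_j$ is entire with Gaussian decay in horizontal strips. Hence the function $f_j^*(t)=\sup\{|f_j(t-\zeta)|:\zeta\in\mathbb C,\ |\zeta|\le4\}$ is integrable. By Cauchy's estimates, the Taylor polynomial $\Pi_j^t\in\cP_n$ of $F_j^t$ at $0$ satisfies
\begin{equation}\label{e:taylor}
\sup_{|x|\le2}|f_j(t-x)-\Pi_j^t(x)|\le2^{-n}f_j^*(t).
\end{equation}
Therefore $|G_\mu(t)|=|\int\cA(F^t-\Pi^t)\dd\mu|\lesssim2^{-n}\|\mu\|\sum_jf_j^*(t)$.
\end{proof}

Now suppose that $\mu=\sum_ic_i\delta_{(m_i,r_i)}$ with $\sum|c_i|<\infty$. For $j\ge0$ let $\psi_j(x)=x^je^{-x^2/2}$, and define functions and measures on $\R$ by
\begin{align*}
y_j(u)&=\sum_{m_i>u}c_i\psi_j(b_i-u)-\sum_{m_i\le u}c_i\psi_j(d_i-u),\\
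\nu_j&=\sum_ic_i\big(\psi_j(r_i)+\psi_j(-r_i)\big)\delta_{m_i}.
\end{align*}
We put $y_{-1}=0$. Note that $\|y_j\|_\infty\le\|\mu\|\|\psi_j\|_\infty$ and $\|y_j\|_1\le2\|\mu\|\|\psi_j\|_1$.

\begin{lemma}\label{l:rec}
In the sense of distributions, $y_0=\sqrt{2\pi}\,H_\mu'$ and
\begin{equation}\label{e:rec}
y_j'=y_{j+1}-jy_{j-1}-\nu_j\qquad(j\ge0).
\end{equation}
\end{lemma}

\begin{proof}
All the series converge as distributions, so it suffices to consider one atom with $c=1$. The first identity is immediate. Away from $m$, the second follows from $-\psi_j'=\psi_{j+1}-j\psi_{j-1}$. At $m$, the function $y_j$ jumps from $\psi_j(-r)$ to $-\psi_j(r)$.
\end{proof}

\section{Inverse Stability}\label{s:stab}

The curve gives access to $y_0$, while the diagram is encoded in the measures $\nu_j$. Our goal is to carry smallness from the former to the latter. We use two classical inequalities \cite[Chapter 5]{BE}. If $\Pi\in\cP_n$, $I$ is a compact interval and $E\subset I$ has measure $|E|>0$, then the Remez and Markov inequalities give
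\[
\sup_I|\Pi|\le\Big(\frac{4|I|}{|E|}\Big)^n\sup_E|\Pi|,\qquad\sup_I|\Pi'|\le\frac{2n^2}{|I|}\sup_I|\Pi| .
\]
We first show how to produce a matching from Fourier data.

\begin{lemma}\label{l:match}
Let $w$ be a positive $C^1$ function on $(0,M^{1/p}+1]$ with $w(r)\lesssim r^p$ and $|w'(r)/w(r)|\lesssim r^{-\alpha}$, where $\alpha\ge1$. For $C,D\in\cD$ let
\[
\lambda=\Big(\sum_{(m,r)\in C}-\sum_{(m,r)\in D}\Big)\,w(r)\,\big(\delta_{(m,r)}+\delta_{(m,-r)}\big).
\]
If $\Omega$ is large and $|\hat\lambda(\zeta)|\le e^{-\Omega}$ for $|\zeta|\le\Omega$, then $W_\infty(C,D)\le\Omega^{-1/(5(\alpha+p))}$.
\end{lemma}

\begin{proof}
Put $\delta=\Omega^{-1/(5(\alpha+p))}$ and $s=\Omega^{-1/4}$. Then $s=o(\delta)$ and $s\delta^{-\alpha}=o(\delta^p)$. Distances in this proof are Euclidean in the $(m,r)$ plane.

Let $S\subset C$ be a nonempty multi-set of points of radius at least $\delta$, so that $\#S\le M\delta^{-p}$. Let $\chi$ equal $1/w(r)$ on the $s$-neighborhood of $S$ and zero elsewhere. Integrating the bound on $w'/w$ gives $\log(1/w(r))\lesssim r^{-\alpha}$, and hence $\|\chi\|_\infty+\|\chi\|_1\le\exp(\Omega^{1/4})$.

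Let $f\ge0$ be the convolution of $\chi$ with the centered Gaussian density of covariance $\Omega^{-1}\mathrm{Id}$. This Gaussian has mass $e^{-\sqrt\Omega/2}$ outside the disc of radius $s$. On a disc of radius $3s$ about a point of $S$, the function $w$ varies by a factor $1+o(\delta^p)$. It follows that
\begin{itemize}
\item $wf\ge1-o(\delta^p)$ on $S$;
\item $wf\le1+o(\delta^p)$ within distance $2s$ of $S$;
\item $f\le\exp(\Omega^{1/4}-\sqrt\Omega/2)$ everywhere else, in particular where $r<0$.
\end{itemize}
Since $\sum_Dw\lesssim1$, if fewer than $\#S$ points of $D$ were within $2s$ of $S$ we would have $\int f\dd\lambda\ge1-o(1)$. But $\|\lambda\|\lesssim1$, so Fourier inversion gives
\[
\Big|\int f\dd\lambda\Big|\le\|\chi\|_1\int|\hat\lambda(\zeta)|e^{-|\zeta|^2/(2\Omega)}\dd\zeta\lesssim\Omega\exp(\Omega^{1/4}-\Omega/2)=o(1).
\]

By Hall's theorem, the points of $C$ of radius at least $\delta$ can thus be matched into $D$ with displacements at most $2s$. The same holds with $C$ and $D$ exchanged. The Mendelsohn--Dulmage theorem \cite{MD} states that if a vertex set on each side of a finite bipartite graph can be covered by a matching, then a single matching covers both. We obtain a matching with displacements at most $2s$ that leaves only points of radius less than $\delta$ unmatched. Its bottleneck cost is at most $\max\{2\sqrt2s,\delta\}=\delta$.
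\end{proof}

The next lemma is the main step. Equation \eqref{e:rec} suggests estimating $y_{k+1}$ by the derivative of $y_k$, but $y_k$ may jump on a dense set. Near a typical point, however, all jumps come from points close to the diagonal, and their effect on $y_k$ vanishes to an order that grows linearly with $k$. As a result, the $k$th step loses only a fraction $O(1/k)$ of the available digits.

From now on $P=\max\{1,p\}$, and $y_j$ and $\nu_j$ refer to the difference measure $\mu$ of two diagrams $C,D\in\cD$.

\begin{lemma}\label{l:prop}
Suppose that $|\kappa|\lesssim r^q$ for some $q>p$, and let $K$ be a large integer. If
\begin{equation}\label{e:hyp}
|y_0|\le\exp(-K^{P+5})\quad\text{outside a set of measure at most }\exp(-K^{P+5}),
\end{equation}
then $\|y_j\|_1\le e^{-K^2}$ for $0\le j\le K$.
\end{lemma}

\begin{proof}
Define
\[
\Lambda=e^{K^3},\qquad s_k=\frac qp+\frac kP,\qquad\eps_0=\exp(-K^{P+5}),\qquad\eps_{k+1}=\Lambda^2\eps_k^{1-1/s_k}.
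\]
Since $s_0>1$ and $1/s_k\le P/k$ for $k\ge1$, we have $\prod_{k<K}(1-1/s_k)\ge cK^{-P}$ for a constant $c>0$. Hence $\log(1/\eps_k)\ge cK^5-2K^4\ge K^3$ for $k\le K$, and so
\[
\eps_0\le\eps_1\le\dots\le\eps_K\le1/\Lambda .
\]

Let $E_0$ be the set of $u$ such that $|y_0(u)|\le\eps_0$ and
\begin{equation}\label{e:max}
\sum_{|m_i-u|\le h}r_i^p\le\Lambda h\qquad\text{for all }h>0.
\end{equation}
By \eqref{e:hyp} and the Hardy--Littlewood weak type inequality for the measure $\sum r_i^p\delta_{m_i}$, we have $|E_0^c|\lesssim1/\Lambda$. We construct sets $E_0\supset E_1\supset\dots\supset E_K$ such that
\begin{equation}\label{e:ind}
|E_k^c|\le3^k|E_0^c|\qquad\text{and}\qquad|y_j|\le\eps_k\ \text{ on }E_k\ \text{ for all }j\le k.
\end{equation}

Suppose that $E_k$ is given, with $k<K$. Put $h=\eps_k^{1/s_k}/\Lambda$, so that $\Lambda h\le1$, and let
\[
E_{k+1}=\{u\in E_k\;:\;|E_k\cap[u-h,u+h]|\ge h\}.
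\]
The integral of $|E_k^c\cap[u-h,u+h]|$ over $u\in\R$ is $2h|E_k^c|$. Therefore $|E_{k+1}^c|\le3|E_k^c|$.

Fix $u\in E_{k+1}$ and freeze the ranges of summation in $y_k$ at $u$:
\[
Y(v)=\sum_{m_i>u}c_i\psi_k(b_i-v)-\sum_{m_i\le u}c_i\psi_k(d_i-v).
\]
The function $Y$ is entire, it is bounded by $e^{O(K\log K)}$ on the strip $|\operatorname{Im}v|\le1$, and
\[
Y'(u)=y_{k+1}(u)-ky_{k-1}(u).
\]
For $v\in[u-h,u+h]$, only the atoms with $m_i$ between $u$ and $v$ contribute to $Y(v)-y_k(v)$. By \eqref{e:max}, these atoms have $r_i\le(\Lambda h)^{1/p}$ and total weight $\sum|c_i|\lesssim(\Lambda h)^{q/p}$. Their endpoints are within $h+(\Lambda h)^{1/p}\le2(\Lambda h)^{1/P}$ of $v$. Since $|\psi_k(x)|\le|x|^k$, we get
\[
|Y(v)-y_k(v)|\lesssim2^k(\Lambda h)^{s_k}=2^k\eps_k .
\]

Let $\Pi$ be the Taylor polynomial of $Y$ at $u$ of degree $n=\lfloor s_k\rfloor$, so that $1\le n=O(K)$. Cauchy's estimates and $h^{n+1}\le\eps_k$ give $|Y-\Pi|\le e^{O(K\log K)}\eps_k$ on $[u-h,u+h]$. Consequently $|\Pi|\le e^{O(K\log K)}\eps_k$ on $E_k\cap[u-h,u+h]$, which is at least half of the interval. The Remez and Markov inequalities now give
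\[
|y_{k+1}(u)|\le|\Pi'(u)|+k\eps_k\le e^{O(K\log K)}\frac{\eps_k}{h}\le\Lambda^2\eps_k^{1-1/s_k}=\eps_{k+1}.
\]
This proves \eqref{e:ind}.

It remains to integrate. Let $\eta=\Lambda^{-1/(p+2)}$, and let $V$ be the set of points within $1/\eta$ of an endpoint of an atom with $r_i\ge\eta$. Then $|V|\lesssim\eta^{-p-1}$, so for $j\le K$,
\[
\int_V|y_j|\le\frac{|V|}\Lambda+|E_K^c|\,\|y_j\|_\infty\lesssim\eta+\frac{3^K}{\Lambda}\|\psi_j\|_\infty .
\]
The atoms with $r_i<\eta$ have total weight $O(\eta^{q-p})$, and $|\psi_j(x)|\le\eta|\psi_{j+1}(x)|$ for $|x|\ge1/\eta$. Hence
\[
\int_{V^c}|y_j|\lesssim\eta\|\psi_{j+1}\|_1+\eta^{q-p}\|\psi_j\|_1 .
\]
The norms of $\psi_j$ and $\psi_{j+1}$ are at most $e^{O(K\log K)}$, while $\eta=e^{-K^3/(p+2)}$. The lemma follows.
\end{proof}

\begin{proposition}\label{p:main}
Let $\kappa$ be a power weight with $q>p$ or a flat weight. Put $\alpha=1$ in the first case and $\alpha=a+1$ in the second. If \eqref{e:hyp} holds for a large integer $K$, then $W_\infty(C,D)\le K^{-1/(10(\alpha+p))}$.
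\end{proposition}

\begin{proof}
Lemma \ref{l:prop} applies in both cases, and $w(r)=\kappa(r)e^{-r^2/2}$ satisfies the hypotheses of Lemma \ref{l:match}. The corresponding measure $\lambda$ has
\[
\hat\lambda(\xi,\theta)=\sum_{j\ge0}\frac{(-\mathrm i\theta)^j}{j!}\,\hat\nu_j(\xi).
\]
Let $|\xi|,|\theta|\le\sqrt K$. For $j<K$, Lemma \ref{l:prop} and \eqref{e:rec} give $|\hat\nu_j(\xi)|\le2Ke^{-K^2}$. For $j\ge K$ we use $|\hat\nu_j|\lesssim M^{j/p}$ and $j!\ge(K/e)^j$. Thus
\[
|\hat\lambda(\xi,\theta)|\lesssim Ke^{\sqrt K-K^2}+\sum_{j\ge K}\Big(\frac{eM^{1/p}}{\sqrt K}\Big)^j=o(e^{-\sqrt K}).
\]
Now apply Lemma \ref{l:match} with $\Omega=\sqrt K$.
\end{proof}

We can now prove the first half of our main result.

\begin{theorem}\label{t:upper}
Let $\kappa=r^q$ with $q>p$. For small $\eps$,
\[
\omega_\kappa(\eps)\lesssim\Big(\log\log\frac1\eps\Big)^{-\gamma_p},\qquad\gamma_p=\frac1{10(p+1)(P+5)}.
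\]
\end{theorem}

\begin{proof}
Suppose that $\|G_\mu\|_1\le\eps$ and put $L=\log(1/\eps)$. Lemmas \ref{l:conv} and \ref{l:rec} give $|\hat y_0(\xi)|\lesssim\eps|\xi|e^{\xi^2/2}$. Equation \eqref{e:rec} with $j=0$ gives $|\hat y_0(\xi)|\lesssim1/|\xi|$. Using the first bound for $|\xi|\le\sqrt L$ and the second elsewhere,
\[
\|y_0\|_2^2\lesssim\eps L^{3/2}+L^{-1/2}\lesssim L^{-1/2}.
\]
So $|y_0|\le L^{-1/8}$ outside a set of measure $O(L^{-1/4})$. Hence \eqref{e:hyp} holds with $K=\lfloor(\frac18\log L)^{1/(P+5)}\rfloor$, and Proposition \ref{p:main} completes the proof.
\end{proof}

One logarithm was lost in passing from $G_\mu$ to $y_0$, and another in passing from $y_0$ to the diagram. For a flat weight, so few points are visible at precision $\eps$ that the first loss can be avoided.

\begin{theorem}\label{t:flat}
Let $\kappa=\exp(-(r_*/r)^a)$ with $a>2p$. Then $\omega_\kappa(\eps)=(\log\frac1\eps)^{-\Theta(1)}$.
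\end{theorem}

\begin{proof}
Put $L=\log(1/\eps)$. Comparing a one-point diagram with the empty diagram gives $\omega_\kappa(\eps)\gtrsim L^{-1/a}$.

Conversely, suppose that $\|G_\mu\|_1\le\eps$. A point with $\kappa\le\eps^2$ satisfies $\kappa\le\eps\sqrt\kappa\lesssim\eps r^p$, so these points have total weight $O(\eps)$. Deleting them leaves a measure $\mu'$ with $n\lesssim L^{p/a}$ atoms and $\|G_{\mu'}\|_1\lesssim\eps$. Let $y$ be the function $y_0$ associated with $\mu'$. Then $\|y-y_0\|_\infty\lesssim\eps$, and
\[
e^{-\xi^2/2}|\hat y(\xi)|\lesssim\min\{\eps|\xi|,e^{-\xi^2/2}\}\le\sqrt{\eps|\xi|}\,e^{-\xi^2/4}.
\]
The Fourier transform of $x^j\phi(x)$ is a Hermite polynomial times $e^{-\xi^2/2}$, up to a unimodular constant, and is bounded by $(|\xi|+j)^je^{-\xi^2/2}$. Therefore, for all $t\in\R$,
\begin{equation}\label{e:mom}
\Big|\int(u-t)^j\phi(u-t)y(u)\dd u\Big|\lesssim\sqrt\eps\,(j+2)^{O(j)}.
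\end{equation}

The midpoints of the atoms of $\mu'$ cut $\R$ into at most $n+1$ intervals. On each of them $e^{u^2/2}y(u)$ is a combination of at most $n$ real exponentials, so it vanishes identically or has fewer than $n$ zeros. Hence there are points $t_1,\dots,t_Z$, with $Z\le(n+1)^2\lesssim L^{2p/a}$, such that $y(u)\prod_l(u-t_l)$ is almost everywhere nonnegative or almost everywhere nonpositive. Let
\[
\Pi_t(u)=\prod_{l=1}^Z\frac{u-t_l}{1+|t-t_l|}.
\]
When $\Pi_t$ is expanded in powers of $u-t$, the absolute values of its coefficients sum to at most $1$. So \eqref{e:mom} gives
\[
\int|\Pi_t(u)y(u)|\,\phi(u-t)\dd u\le\sqrt\eps\,e^{o(L)}.
\]

Fix $0<\theta<1-2p/a$. Let $\tau=\exp(-L^\theta)$, and let $X$ be the $\tau$-neighborhood of $\{t_1,\dots,t_Z\}$. On $[t-1,t+1]\setminus X$ we have $|\Pi_t|\ge(\tau/3)^Z=e^{-o(L)}$, so the integral of $|y|$ over this set is at most $\eps^{1/3}$. At distance more than $L$ from all endpoints of atoms of $\mu'$ we have $|y|\lesssim\eps$. The rest of the line is covered by $O(nL)$ intervals of length $2$. It follows that
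\[
|\{|y_0|>\tau\}|\lesssim Z\tau+nL\,\eps^{1/3}/\tau=o(\sqrt\tau).
\]
Thus \eqref{e:hyp} holds with $K=\lfloor(L^\theta/2)^{1/(P+5)}\rfloor$, and Proposition \ref{p:main} applies.
\end{proof}

For comparison we record the answer for surfaces, where ordinary deconvolution is enough.

\begin{theorem}\label{t:surface}
Let $\kappa$ be a power weight with $q\ge p$ or a flat weight. Then $\omega_\kappa^{\rm surf}(\eps)=(\log\frac1\eps)^{-\Theta(1)}$.
\end{theorem}

\begin{proof}
In the coordinates $(m,r)$, the measure with density $\rho_{C,\kappa}-\rho_{D,\kappa}$ becomes the convolution of $\mu$ with a standard Gaussian. If its norm is at most $\eps$, then $|\hat\mu(\zeta)|\le\eps e^{|\zeta|^2/2}$. The upper bound follows from Lemma \ref{l:match} with $w=\kappa$ and $\Omega=\sqrt{\log(1/\eps)}$.

For a flat weight, the lower bound again comes from a single point. For a power weight, let $T_n$ be the Chebyshev polynomial and $\eta=(M/n)^{1/p}$. Let $C$ and $D$ consist of the $n$ points $(m,\eta)$ with $T_n(m)=\frac12$ and $T_n(m)=-\frac12$, respectively. Since $|T_n'|\le n^2$ on $[-1,1]$, we have $W_\infty(C,D)\ge\min\{\eta,n^{-2}\}$. By Newton's identities, the two sets of midpoints have the same power sums of every order less than $n$. Hence \eqref{e:taylor} for $f_2=\phi$ gives $\|\rho_{C,\kappa}-\rho_{D,\kappa}\|_1\lesssim2^{-n}$. Take $n=\lceil2\log(1/\eps)\rceil$.
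\end{proof}

\section{Instability}\label{s:instab}

We now show that both logarithms in Theorem \ref{t:upper} are necessary. Until Theorem \ref{t:critical} we take $\kappa=r^q$ with $q>p$. Fix $0<R\le1$ and let $I=[-R,R]$. Functions carry the supremum norm on $I$, triples carry the norm $\|F\|=\max_j\|F_j\|$, and linear functionals carry the dual norms.

By Lemma \ref{l:small}, we want a difference measure that annihilates $\cA\cP_n^3$ for a very large $n$. The first lemma gives two well separated diagrams for which this holds up to an exponentially small error. Its pigeonhole step is of the kind used in discrete tomography to find sets with the same projections; compare \cite{MPS}.

\begin{lemma}\label{l:grid}
For a large integer $N$, let $h=\frac12(M/3)^{1/p}N^{-1-2/p}$ and $\tau=e^{-\sqrt N/4}$. There are finite diagrams $C_0,D_0$, with endpoints in $I$ and $\Pers_p\le2M/3$, that have the following properties.
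\begin{enumerate}
\item One of them contains a point of radius at least $Nh$ whose $\ell^\infty$ distance in the $(b,d)$ plane from every point of the other is at least $h$.
\item If $\mu_0$ is their difference measure, then $\cL(F)=\int\cA F\dd\mu_0$ vanishes on constant triples, and $|\cL(F)|\lesssim n^2\tau\|F\|$ for all $n\ge1$ and $F\in\cP_n^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the grid of the $N^2$ points $(b,d)=(-ih,jh)$ with integers $N<i,j\le2N$. Their radii lie in $[Nh,2Nh]$, so $\Pers_p(\Gamma)\le M/3$, and their endpoints lie in $I$ when $N$ is large. Put $J=\lfloor\sqrt N/3\rfloor$. To each subset $S\subset\Gamma$ we attach the following numbers:
\begin{itemize}
\item for each of the $N$ birth values and each of the $N$ death values, the sum of $r^q$ over the points of $S$ with that value;
\item for each of the $2N-1$ midpoints and each $0\le k<J$, the sum of $r^{q+k}$ over the points of $S$ with that midpoint.
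\end{itemize}
These are at most $4NJ$ numbers in $[0,N]$. Divide $[0,N]$ into at most $2Ne^J$ intervals of length at most $e^{-J}$. Since
\[
4NJ\,(J+\log(2N))\le\big(\tfrac49+o(1)\big)N^2<N^2\log2,
\]
there are subsets $S\ne S'$ for which all corresponding numbers differ by at most $e^{-J}$. Let $\mu_*$ be their difference measure.

The birth and death marginals of $\mu_*$ have norm at most $Ne^{-J}$. Hence, for bounded functions $g_1$ and $g_2$,
\begin{equation}\label{e:marg}
\Big|\int\big(g_1(b)+g_2(d)\big)\dd\mu_*\Big|\le Ne^{-J}(\|g_1\|+\|g_2\|).
\end{equation}
Since $\Phi$ is entire and bounded on horizontal strips, $\sup_\R|\Phi^{(k)}|/k!\lesssim e^{-k}$. Expand $\Phi(r-|u-m|)$ in powers of $r$, using the midpoint sums for $k<J$ and the bound $\|\mu_*\|\le N^2$ for $k\ge J$. This gives $|H_{\mu_*}(u)|\lesssim N^2e^{-J}$ for every $u$. By \eqref{e:three} and \eqref{e:marg}, the same bound holds for
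\[
\int\mathbf 1_{[b,d]}(u)\,\Phi_0(r-|u-m|)\dd\mu_* ,
\]
which vanishes for $u\notin I$. This controls the third term of $\cA F$, and \eqref{e:marg} controls the first two. Thus
\begin{equation}\label{e:res}
\Big|\int\cA F\dd\mu_*\Big|\le\tau\|F\|\qquad\text{for all continuous }F.
\end{equation}

We next remove the error on constants. If $F\in\R^3$ is a constant triple, then $r^q\cA F(m,r)=F\cdot v(r)$, where
\[
v(r)=r^q\Big(1,\ r,\ 2\int_0^r\Phi_0(x)\dd x\Big).
\]
As $r\to0$, the components of $v'$ are asymptotic to nonzero multiples of $r^{q-1}$, $r^q$ and $r^{q+1}$. They are therefore linearly independent on every interval $(0,r_0)$. So we can fix $a_1,a_2,a_3\in(0,R)$, independently of $N$, such that $\sum a_l^p<M/3$ and the vectors $v'(a_l)$ form a basis of $\R^3$. By \eqref{e:res} and the inverse function theorem, there are $a_l'=a_l+O(\tau)$ with
\[
\sum_{l=1}^3\big(v(a_l')-v(a_l)\big)=\sum_{z\in S}v(r)-\sum_{z\in S'}v(r).
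\]
Form $C_0$ by adding the three points $(m,r)=(0,a_l)$ to $S$, and $D_0$ by adding the three points $(0,a_l')$ to $S'$. Then $\cL$ vanishes on constants. Markov's inequality gives $|\partial_r\cA F(0,r)|\lesssim n^2\|F\|$ for $F\in\cP_n^3$ and $r\le R$, so the new points contribute $O(n^2\tau\|F\|)$ to $\cL(F)$. This proves (2). Any point in the symmetric difference of $S$ and $S'$ satisfies (1).
\end{proof}

The next lemma allows us to move the error $\cL$ to three lines close to the diagonal.

\begin{lemma}\label{l:lines}
Let $n$ be large and $0<\eta\le n^{-5}$. The map
\[
F\longmapsto\big(\cA F(\cdot,\eta),\ \cA F(\cdot,2\eta),\ \cA F(\cdot,3\eta)\big)
\]
is a linear bijection of $\cP_n^3$ that restricts to a bijection of the constant triples. Its inverse has norm $O(\eta^{-2})$.
\end{lemma}

\begin{proof}
For fixed $r$, the function $\cA F(\cdot,r)$ is a sum of convolutions of the $F_j$ with compactly supported measures. So the map preserves both $\cP_n^3$ and the constant triples.

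Let $m\in I$ and $r\le3\eta$. Expand each $F_j$ about $m$, using $\|F_j^{(k)}\|\le(n^2/R)^k\|F\|$ and $\Phi_0(x)=\phi(0)x+O(x^3)$. The odd derivatives cancel, leaving
\[
\cA F(m,r)=F_0(m)+rF_1(m)+r^2\big(\tfrac12F_0''(m)+\phi(0)F_2(m)\big)+O\big((\eta^4n^8+\eta^3n^4)\|F\|\big).
\]
The error is $O(\eta^2\|F\|/n)$. Let $X$ be the norm of the image of $F$. Inverting the Vandermonde matrix with nodes $1,2,3$ gives
\[
\|F_0\|+\eta\|F_1\|+\eta^2\big\|\tfrac12F_0''+\phi(0)F_2\big\|\lesssim X+\eta^2\|F\|/n .
\]
Since $\eta^2\|F_0''\|\lesssim\|F_0\|$, we get $\eta^2\|F\|\lesssim X+\eta^2\|F\|/n$. Hence $\eta^2\|F\|\lesssim X$ for large $n$. The map is therefore injective, and both bijectivity claims follow by counting dimensions.
\end{proof}

All points on one of these lines have the same weight, so the error must be realized by moving points rather than by reweighting them. We use a classical device from the theory of equal-weight quadrature.

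\begin{lemma}\label{l:cheb}
Let $\ell$ be a linear functional on $\cP_n$ with $\ell(1)=0$ and $\|\ell\|\le1/(3n)$. There are $x_1,\dots,x_n,x_1',\dots,x_n'\in I$ such that
\[
\ell(\Pi)=\sum_{i=1}^n\Pi(x_i')-\sum_{i=1}^n\Pi(x_i)\qquad\text{for all }\Pi\in\cP_n.
\]
\end{lemma}

\begin{proof}
After rescaling, $I=[-1,1]$. Define real numbers $e_k$ by
\[
\sum_{k\ge0}e_k\zeta^k=\exp\Big(-2\sum_{k=1}^n\ell(T_k)\frac{\zeta^k}k\Big).
\]
Then $e_0=1$ and $\sum_{k\ge1}|e_k|\le\exp(2/3)-1<1$. The polynomial
\[
Q=\sum_{k=0}^{n-1}e_kT_{n-k}+\frac{e_n}2
\]
satisfies $\|Q-T_n\|<1$. It therefore alternates in sign at the $n+1$ extrema of $T_n$ in $I$, and has $n$ zeros $x_i'\in I$. Using $2T_k(\frac{\zeta+\zeta^{-1}}2)=\zeta^k+\zeta^{-k}$, we find
\[
\prod_{i=1}^n(1-2x_i'\zeta+\zeta^2)=2\zeta^nQ\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\sum_{k=0}^ne_k\zeta^k+O(\zeta^{n+1}).
\]
Since $\log(1-2x\zeta+\zeta^2)=-2\sum_{k\ge1}T_k(x)\zeta^k/k$, taking logarithms gives $\sum_iT_k(x_i')=\ell(T_k)$ for $1\le k\le n$. The same construction for the zero functional gives points $x_i$ with $\sum_iT_k(x_i)=0$. The identity thus holds for $T_1,\dots,T_n$, and both sides vanish on constants.
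\end{proof}

\begin{theorem}\label{t:lower}
Let $\kappa=r^q$ with $q>p$. For every small $\eps$ there are finite diagrams $C,D\in\cD$, with endpoints in $[-2R,2R]$, such that
\[
\|G_{C,\kappa}-G_{D,\kappa}\|_1\le\eps\qquad\text{and}\qquad W_\infty(C,D)\gtrsim\Big(\log\log\frac1\eps\Big)^{-2-4/p}.
\]
Consequently $\omega_\kappa(\eps)=(\log\log\frac1\eps)^{-\Theta(1)}$.
\end{theorem}

\begin{proof}
Take $N,h,\tau,C_0,D_0$ and $\cL$ from Lemma \ref{l:grid}, and put
\[
\beta=5+\frac2p,\qquad n=\big\lfloor\tau^{-1/(4+\beta(q+2))}\big\rfloor,\qquad\eta=n^{-\beta}.
\]
By Lemma \ref{l:lines}, there are linear functionals $\ell_1,\ell_2,\ell_3$ on $\cP_n$ such that
\[
\cL(F)=\sum_{j=1}^3(j\eta)^q\,\ell_j\big(\cA F(\cdot,j\eta)\big)\qquad(F\in\cP_n^3).
\]
They satisfy $\ell_j(1)=0$ and $\|\ell_j\|\lesssim n^2\tau\eta^{-q-2}\le n^{-2}$. For large $N$, Lemma \ref{l:cheb} therefore gives nodes $x_{ji}$ and $x_{ji}'$ for each $\ell_j$. Form $C$ by adding the $3n$ points $(m,r)=(x_{ji},j\eta)$ to $C_0$, and $D$ by adding the $3n$ points $(x_{ji}',j\eta)$ to $D_0$.

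The new points increase $\Pers_p$ by at most $3n(3\eta)^p=O(1/n)$, so $C,D\in\cD$. All endpoints lie in $[-2R,2R]$. Since $\eta=o(h)$, the point in Lemma \ref{l:grid}(1) is at distance at least $h$ from the new points as well as from the diagonal. Hence $W_\infty(C,D)\ge h$.

By construction, the difference measure $\mu$ of $C$ and $D$ satisfies $\int\cA F\dd\mu=0$ for all $F\in\cP_n^3$. All radii are at most $1$, so $\|\mu\|\le2M$. Lemma \ref{l:small} now gives $\|G_\mu\|_1\lesssim2^{-n}$. Since $\log n\gtrsim\sqrt N$, there is a constant $c>0$ such that
\[
\|G_\mu\|_1\le\exp\big(-e^{c\sqrt N}\big)
\]
for large $N$. Take $N=\lceil(c^{-1}\log\log\frac1\eps)^2\rceil$. The last assertion follows by combining this with Theorem \ref{t:upper}.
\end{proof}

These diagrams occur in the setting for which GPC's were introduced, that of grey-scale images.

\begin{corollary}\label{c:images}
Replace $\cD$ by the set of degree zero sublevel set diagrams of tame $1$-Lipschitz functions on $[0,1]^k$, with the essential class omitted. For $\kappa=r^q$ with $q>k$, the inverse modulus of the curve is still $(\log\log\frac1\eps)^{-\Theta(1)}$.
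\end{corollary}

\begin{proof}
For each $p>k$ these diagrams have uniformly bounded $\Pers_p$ \cite{CEHM}. Choosing $k<p<q$, the upper bound follows from Theorem \ref{t:upper}.

For the lower bound, Theorem \ref{t:lower} with $p=1$ provides finite diagrams which, in the original scale, have $\sum r\le\frac1{10}$ and endpoints in $[-\frac15,\frac15]$. Order the points of such a diagram so that $d_1\le d_2\le\cdots$. Consider the function with slopes $\pm1$ that passes successively through the values
\[
-\tfrac3{10},\ d_1,\ b_1,\ d_2,\ b_2,\ \dots,\ \tfrac3{10}.
\]
It occupies an interval of length $\frac35+4\sum r\le1$. Extend it by a constant to $[0,1]$, and regard it as a function of the first coordinate on $[0,1]^k$. The component born at $b_i$ joins the oldest component at level $d_i$, so this function has the required diagram.
\end{proof}

It is natural to ask whether the hypothesis $q>p$ in Theorem \ref{t:upper} can be weakened to $q\ge p$, as it can for surfaces. It cannot: at the critical exponent, points arbitrarily close to the diagonal can hide a feature of fixed size.

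\begin{theorem}\label{t:critical}
Let $\kappa=r^q$ with $0<q\le p$. Then $\inf_{\eps>0}\omega_\kappa(\eps)>0$, even if only finite diagrams are allowed.
\end{theorem}

\begin{proof}
Let $H_r(x)=\Phi(r-|x|)$. The distribution
\[
\vartheta_r=H_r-H_r''=2\phi(r)\delta_0+(\Phi-\phi')(r-|x|)\dd x
\]
is a finite measure whose norm is bounded for $0\le r\le1$. Integration by parts gives, for $\xi\ne0$,
\[
\hat H_0(\xi)=\frac2\xi\int_0^\infty\sin(\xi x)\phi(x)\dd x=\sqrt{\frac2\pi}\,\frac{e^{-\xi^2/2}}{\xi}\int_0^\xi e^{s^2/2}\dd s>0,
\]
and clearly $\hat H_0(0)>0$. Thus $\hat\vartheta_0=(1+\xi^2)\hat H_0$ has no real zeros. Wiener's lemma states that a measure $c\delta_0+f\dd x$, with $c\ne0$, $f\in L^1$ and nowhere vanishing Fourier transform, has a convolution inverse of the same form. Hence $\lambda_r=\vartheta_r*\vartheta_0^{-1}$ is a real measure with $H_r=H_0*\lambda_r$, and there is a constant $B$ with $\|\lambda_r\|\le B$ for $r\le1$. By Lemma \ref{l:conv},
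\begin{equation}\label{e:sweep}
G_{(0,r)}=\int G_{(m,0)}\dd\lambda_r(m).
\end{equation}

Fix $0<r_0\le1$ with $r_0^p+Br_0^q\le M$, and let $\lambda^+-\lambda^-$ be the Jordan decomposition of $r_0^q\lambda_{r_0}$. For small $\eta$, choose finite multi-sets $X_\eta^\pm\subset\R$ such that the measures $\eta^q\sum_{x\in X_\eta^\pm}\delta_x$ have mass at most $\|\lambda^\pm\|$ and converge weakly to $\lambda^\pm$ as $\eta\to0$. In the coordinates $(m,r)$, let
\[
C_\eta=\{(0,r_0)\}\cup\big(X_\eta^-\times\{\eta\}\big),\qquad D_\eta=X_\eta^+\times\{\eta\}.
\]
Both diagrams are in $\cD$ because $\eta^p\le\eta^q$, and $W_\infty(C_\eta,D_\eta)\ge r_0-\eta$. Since $z\mapsto G_z\in L^1$ is bounded and Lipschitz for $r\le1$, weak convergence and \eqref{e:sweep} give $\|G_{C_\eta,\kappa}-G_{D_\eta,\kappa}\|_1\to0$.
\end{proof}

\section{Injectivity}\label{s:inj}

When the curve is known exactly, Lemma \ref{l:rec} recovers the diagram with no assumption on the regularity or decay of the weight beyond summability. The following theorem contains both conjectures of \cite[Section 4]{CHLP}, since equal surfaces have equal curves. The statement for surfaces also follows from the injectivity of Gaussian smoothing on finite measures, which is used in \cite{KFH}.

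\begin{theorem}\label{t:inj}
Let $\kappa$ be any weight that is nonzero above the diagonal, and let $C$ and $D$ be finite or countable diagrams on which $|\kappa|$ is summable. If $G_{C,\kappa}=G_{D,\kappa}$, then $C=D$.
\end{theorem}

\begin{proof}
Let $\mu$ be the difference measure. By Lemmas \ref{l:conv} and \ref{l:rec}, $\phi*y_0=0$. Since $y_0\in L^1$, it vanishes almost everywhere. If $y_0,\dots,y_j$ vanish almost everywhere, then \eqref{e:rec} gives $y_{j+1}\dd u=\nu_j$. The left side is absolutely continuous and the right side is purely atomic, so both are zero. By induction, $\nu_j=0$ for all $j$.

It follows that for each $m$, all moments of the measure
\[
\sum_{m_i=m}c_ie^{-r_i^2/2}(\delta_{r_i}+\delta_{-r_i})
\]
vanish. Its Fourier transform is entire, so the measure is zero. Hence $\mu=0$. As $\kappa$ does not vanish, every point has the same multiplicity in $C$ and in $D$.
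\end{proof}

The next example shows that discreteness is essential, both here and in Section \ref{s:stab}.

\begin{ex}\label{ex:kernel}
A direct computation gives $\partial_b\partial_dG_z(t)=-\frac12\phi(t-m)\phi(r)$. Let $f\ne0$ be smooth and compactly supported above the diagonal, and let $\mu$ have density $\partial_b\partial_d(e^{r^2/2}\partial_rf)$, where $\partial_r$ is taken with $m$ fixed. Then $\mu\ne0$. After integration by parts, $G_\mu(t)$ is a multiple of
\[
\iint\phi(t-m)\,\partial_rf\dd r\dd m=0 .
\]
Thus the positive and negative parts of $\mu$ are distinct measures with the same curve. In particular, the Poisson random diagrams with these two intensities have the same mean unweighted GPC, although their mean persistence surfaces differ.
\end{ex}

Theorems \ref{t:upper} and \ref{t:lower} determine the number of logarithms in the inverse modulus, but leave its exponent between $\gamma_p$ and $2+4/p$. We have not optimized either bound, and we expect that there is an exact exponent.

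\begin{conjecture}
For $\kappa=r^q$ with $q>p$, there is a number $\gamma=\gamma(p,q)$ such that $\omega_\kappa(\eps)=(\log\log\frac1\eps)^{-\gamma+o(1)}$ as $\eps\to0$.
\end{conjecture}

\end{document}
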